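# On Faithful Markov Networks, Path Consistency with Minimum Edges Is Nested Dissection up to a Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The PCME (Path Consistency with Minimum Edges) problem asks for the sparsest graph in which every missing edge is explained by a conditional independence given common neighbours. We determine its optimum, up to an absolute constant, when the tests are faithful to a connected undirected graph $G$. Whatever the order of the rules, every solution has $\Omega(\tau(G))$ edges, where $\tau(G)$ is the least total depth of an elimination tree of $G$. Nested dissection attains this bound when all valid rules are available. In that setting the problem has an $O(\sqrt{\log n})$-approximation and, under the Small Set Expansion Hypothesis, no constant-factor approximation.

The lower bound follows from a theorem on graphs. Suppose that the vertices have labels $L(v)$ such that every $u$–$v$ path meets $L(u)\cap L(v)$. Then a single elimination tree has depth $O(|L(v)|)$ at every vertex $v$. This reduces the gap between hierarchical and general customizable hub labelings from $O(\log n)$ to $O(1)$, and it shows that the least possible size of the largest label is within a constant factor of the treedepth.

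## 1 Introduction

The PC algorithm [11] learns a graph on a set of variables by deleting the edges that conditional independence tests explain away. Its output can depend on the order of the tests. Chang [6] proposed to use Occam's razor instead, and to keep as few edges as possible while still explaining all the others. This is the PCME problem. That paper proves it NP-hard and states a logarithmic ratio for a greedy algorithm, with a matching lower bound. The hard instances have freely chosen rules, which are not derived from a distribution. It remains to ask how few edges suffice when the tests give correct answers about an actual model.

We answer this question for Markov networks. One solution comes from nested dissection: choose a vertex, join it to all the others, delete it, and recurse on the components. A general solution need not have any such hierarchy, since each pair may use its own separator. We prove that this freedom is worth only a constant factor.

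The closest earlier work comes from route planning. Blum and Storandt [5] introduced *customizable hub labelings*, in which the common hubs of any two vertices must separate them. They proved that hierarchical labelings are within a factor $O(\log n)$ of general ones in average size, and they gave an $O(\log^2 n)$-approximation. Their proof bounds the labels from below by one balanced separator, and it may charge the same label at every level of the recursion. On trees there is no gap [2]. For ordinary hub labelings, which need to meet only a shortest path, the gap can be $\Omega(\sqrt n)$ [4]. We remove the logarithm on all graphs, and we do so for every label at once.

In the rest of this section, we define the problem and translate its solutions into labelings. In Section 2, we prove the lower bound for any weighted average of the label sizes. In Section 3, we extend it to all labels simultaneously. In Section 4, we deduce the size and the approximability of the PCME optimum. Sections 5 and 6 contain the discussion and the conclusion.

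### Faithful Data

Throughout, $G=(V,E)$ is a connected graph with $n$ vertices. When we speak of the PCME problem, we assume $n\ge2$.

**Definition 1.** The tests are *faithful to $G$* if, for distinct $i,j$ and $S\subseteq V\setminus\{i,j\}$, we have $\mathrm{CI}(i,j\mid S)=\mathrm T$ exactly when $S$ meets every $i$–$j$ path of $G$.

Every $G$ has such data. Let $M_G$ be its adjacency matrix, and take the Gaussian distribution with precision matrix $nI-M_G$. Given $S$, the other variables have covariance matrix $\sum_{k\ge0}M_{G-S}^k/n^{k+1}$. Its $(i,j)$ entry is nonzero exactly when $i$ and $j$ are connected in $G-S$.

Since $G$ is connected, the zero-order PC graph is complete. A *removal rule* is a pair $((i,j),S)$ with $\mathrm{CI}(i,j\mid S)=\mathrm T$, and its *order* is $|S|$.

**Problem 1.** The PCME Problem on Faithful Data

Given a family of removal rules, find a graph $H$ on $V$ with the fewest edges such that every non-adjacent pair $i,j$ of $H$ has a rule $((i,j),S)$ with $S\subseteq N_H(i)\cap N_H(j)$.

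The *full region* is the family of all removal rules. We write $\mathrm{OPT}(G)$ for its optimum. It is specified by $G$, which the tests $\mathrm{CI}(i,j\mid V\setminus\{i,j\})$ reveal.

### Elimination Trees

An order of $V$ defines an *elimination tree*. The first vertex is the root, and the subtrees below it are defined recursively on the components left by its deletion. Let $A(v)$ be the set of ancestors of $v$, including $v$, and let $Q(v)$ be the vertex set of its subtree. The *depth* of $v$ is $|A(v)|$. We use three standard facts.

1. We have $u\in A(v)$ if and only if $u$ is the earliest vertex on some $u$–$v$ path. Hence the earliest vertex of a connected set is an ancestor of the whole set.
2. The set $Q(v)$ is a component of $G-(A(v)\setminus\{v\})$.
3. If we restrict the order to a connected set $C$, the ancestor sets in $G[C]$ satisfy $A_C(v)\subseteq A(v)\cap C$.

Let $\tau(G)$ be the minimum of $\sum_v|A(v)|$ over all orders. The treedepth $\mathrm{td}(G)$ is the minimum of $\max_v|A(v)|$.

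### Separating Labelings

**Definition 2.** A family of sets $L(v)\subseteq V$ is a *separating labeling* if every path with ends $u,v$ meets $L(u)\cap L(v)$. Paths with one vertex are included, so $v\in L(v)$.

These are the customizable hub labelings of [5]. By the first fact, ancestor sets form a separating labeling; they are the canonical hierarchical labelings of [5]. For $C\subseteq V$, the sets $L(v)\cap C$ form a separating labeling of $G[C]$.

**Lemma 1.** If $H$ is a solution for any family of removal rules, then its closed neighbourhoods form a separating labeling of total size at most $4|E(H)|$. Conversely, joining each vertex to its proper ancestors in an elimination tree gives a solution for the full region.

*Proof.* If $u=v$, or if $uv$ is an edge of $H$, both labels contain $u$. Otherwise both contain the set $S$ of a rule for $u,v$. The total size is $n+2|E(H)|$. The graph $H$ is connected, so $n\le2|E(H)|$.

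For the converse, let neither of $u,v$ be an ancestor of the other. Then $A(u)\cap A(v)$ consists of common neighbours and meets every $u$–$v$ path. □

## 2 A Lower Bound on the Average Label

We want to delete sets of vertices recursively and to pay for each deletion with the labels that it cuts. A cut label disappears from all later subproblems, so it is charged only once. The next lemma says that some deletion can be paid for in this way, unless the graph has a cut that is cheap for a different reason.

### Finding One Cut

Fix a separating labeling $L$ and a probability distribution $\mu$ on $V$ with positive masses. For $Y\subseteq V$, we use the following notation.

- $D_Y(v)$ is the component of $G-Y$ containing $v$. It is empty if $v\in Y$.
- $F_Y(v)=L(v)\setminus D_Y(v)$ is the set of labels of $v$ that are *cut* by $Y$.
- $\gamma(Y)=1-\max_v\mu(D_Y(v))$.
- $Y$ *parts* $u$ and $v$ if no component of $G-Y$ contains both.
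- $p(Y)$ is the probability that $Y$ parts two independent samples from $\mu$.

The set $L(u)\cap L(v)$ always parts $u$ and $v$, even if $u=v$. The function $p$ is monotone under inclusion. Since $p(Y)=1-\sum_D\mu(D)^2$, with the sum over the components of $G-Y$, we have
$$\gamma(Y)\le p(Y)\le2\gamma(Y).$$
Set $c=10^{-19}$.

**Lemma 2.** Let $X$ be a set of $s\ge1$ vertices with $\gamma(X)\ge1/2$. Then some nonempty set $Y$ satisfies

(a) $\mathbb E_{v\sim\mu}|F_Y(v)|\ge c|Y|$, or

(b) $|Y|\le s\,\gamma(Y)/4$.

*Proof.* Suppose not. Then every set $Y$, including the empty set, satisfies
$$\mathbb E|F_Y(v)|\le c|Y|,\qquad \gamma(Y)\le4|Y|/s,\qquad p(Y)\le8|Y|/s. \tag{1}$$
We will find many disjoint components, each of which nearly contains a balanced separator. We then combine them to contradict (1).

*Step 1: breaking a constant fraction of the graph into tiny pieces.* Call $v$ *good* if $|F_X(v)|\le10cs$. By (1), the good vertices have mass at least $9/10$. As $p(X)\ge1/2$, two random vertices $u,v$ are both good and are parted by $X$ with probability at least $3/10$.

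For such a pair, put $S_{uv}=L(u)\cap L(v)$. The sets $D_X(u)$ and $D_X(v)$ are disjoint, so $S_{uv}\subseteq F_X(u)\cup F_X(v)$. Therefore $|S_{uv}|\le20cs$ and $\gamma(S_{uv})\le80c$. One of $u,v$ lies outside a heaviest component of $G-S_{uv}$, so its own component has mass at most $80c$.

By symmetry and averaging, there are a good vertex $u$ and a set $W$ with $\mu(W)\ge3/20$ such that every $v\in W$ is parted from $u$ by $X$ and satisfies $\mu(D_{S_{uv}}(v))\le80c$. For the rest of the proof, fix
$$Y=X\cup F_X(u),\qquad\text{so that }|Y|\le2s.$$
For $v\in W$, the set $D_Y(v)$ avoids both $D_X(u)$ and $F_X(u)$. It therefore avoids $L(u)$, which contains $S_{uv}$. Hence
$$\mu(D_Y(v))\le80c\qquad\text{for all }v\in W. \tag{2}$$

*Step 2: choosing the components.* Call $v$ *weak* if $\gamma(L(v))\le1/100$, and let $P_v$ then be the heaviest component of $G-L(v)$. We bound the mass $\omega$ of the weak vertices by a pairing argument adapted from [5, Lemma 9].

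Let $x,y$ be weak. The sets $P_x$ and $P_y$ intersect, so their union is connected, and it avoids $L(x)\cap L(y)$. Thus we cannot have both $y\in P_x$ and $x\in P_y$. It follows that $\omega^2\le2\omega/100$, and so $\omega\le1/50$.

By (1), the vertices with $|F_Y(v)|>40cs$ have mass at most $1/20$. Remove these and the weak vertices from $W$. The remaining set $W'$ has mass at least $2/25$.

Let $r=4\cdot10^8$. We can choose $v_1,\dots,v_r\in W'$ so that the sets $D_k=D_Y(v_k)$ are pairwise disjoint. Indeed, if $W'$ meets $Y$, we repeat one vertex of $W'\cap Y$, and all the $D_k$ are empty. Otherwise (2) shows that $W'$ meets at least $1/(1000c)>r$ components of $G-Y$.

Put $Z=\bigcup_kF_Y(v_k)$ and $B=Z\cup\bigcup_kD_k$. Then $|Z|\le40crs$, and
$$\mu(B)\le\gamma(Z)+80cr\le240cr<1/400.$$
Moreover, $L(v_k)\subseteq D_k\cup Z$ and $v_k$ is not weak. Hence
$$p(D_k\cup Z)>1/100\qquad\text{for every }k. \tag{3}$$

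*Step 3: a function with large spread.* We take a random projection, as is common in graph partitioning (see, for example, [8]). Independently for each $k$, give the components of $G-(D_k\cup Z)$ independent uniform signs. Let $\sigma_k(x)$ be the sign of the component of $x$, and let $\sigma_k(x)=0$ on $D_k\cup Z$. Put $f=\sum_k\sigma_k$.

For $x,y\notin B$, let $h(x,y)$ count the indices $k$ for which $D_k\cup Z$ parts $x$ and $y$. Then $f(x)-f(y)$ is a sum of $2h(x,y)$ independent signs. By Hölder's inequality with the second and fourth moments, a sum of $j$ independent signs has mean absolute value at least $\sqrt{j/3}$. As $h\le r$, we get
$$\mathbb E_\sigma|f(x)-f(y)|\ge\frac{h(x,y)}{2\sqrt r}.$$
By (3) and the bound on $\mu(B)$, we have $\mathbb E_{x,y}[h(x,y)\mathbf 1_{x,y\notin B}]\ge r/200$. So we can fix the signs such that
$$\mathbb E_{x,y}\big[|f(x)-f(y)|\,\mathbf 1_{x,y\notin B}\big]\ge\sqrt r/400=50. \tag{4}$$

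*Step 4: the spread is small.* Along an edge of $G-Z$, the value of $\sigma_k$ changes only if exactly one end lies in $D_k$. The other end then lies in $Y$, and this happens for at most one $k$. So $f$ changes by at most $1$ along an edge of $G-Z$, and only on edges between $Y$ and some $D_k$. Also, $f\equiv r\pmod2$ outside $B$, and $f\equiv r-1\pmod 2$ on each $D_k\setminus Z$.

For each of the $r$ values $\theta\in\{-r,-r+2,\dots,r-2\}$, let
$$Y_\theta=\{y\in Y\setminus Z: f(y)=\theta\}.$$
These sets are disjoint. Suppose that $x,y\notin B$ and $f(x)\le\theta<f(y)$. Any $x$–$y$ path in $G-Z$ has an edge on which $f$ goes from $\theta$ to $\theta+1$. By parity, the end with value $\theta$ lies in no $D_k$, so it lies in $Y_\theta$. Thus $Z\cup Y_\theta$ parts $x$ and $y$.

Every pair $x,y\notin B$ is therefore parted for at least $|f(x)-f(y)|/2$ values of $\theta$. By (1), the left side of (4) is at most
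$$2\sum_\theta p(Z\cup Y_\theta)\le\frac{16\,(r|Z|+|Y|)}{s}\le16\,(40cr^2+2)<43.$$
This contradicts (4). □

### Adding Up the Cuts

We charge the cuts of type (b) to the optimal tree itself. The accounting by levels is that of Charikar and Chatziafratis [7], which Szyfelbein [12] adapted to vertex cuts.

**Theorem 3.** For every separating labeling $L$ and all nonnegative vertex weights $\mu$, some elimination tree satisfies
$$\sum_v\mu(v)|A(v)|\le\frac2c\sum_v\mu(v)|L(v)|.$$

*Proof.* There are finitely many trees, so by continuity we may assume that the weights are positive. Take a tree that minimizes the left side, and call the minimum $\Phi$. Let $w(u)=\mu(Q(u))$ in this tree, so that $\Phi=\sum_uw(u)$.

We build another order recursively, starting from $C=V$. For a connected set $C$ of weight $m_C$, let
$$X_C=\{u\in C: w(u)>m_C/2\}.$$
Apply the first fact on elimination trees to $C$ and to the components of $G[C]-X_C$. It shows that $X_C$ is nonempty and that each of these components has weight at most $m_C/2$.

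Apply Lemma 2 to $G[C]$, with the labels $L(v)\cap C$, the distribution $\mu/m_C$ and the set $X_C$. We obtain a nonempty set $Y_C$. Put $Y_C$ first, and recurse on the components of $G[C]-Y_C$. Let $m'_C$ be the largest weight of such a component, or $0$ if there is none.

In the resulting tree, every ancestor of $v$ lies in $Y_C$ for some $C$ containing $v$. By the minimality of $\Phi$,
$$\Phi\le\sum_Cm_C|Y_C|.$$

For a cut of type (a), the term $m_C|Y_C|$ is at most $1/c$ times the weight of the labels cut inside $C$, where a label of $v$ has weight $\mu(v)$. No label is cut twice. These terms therefore sum to at most $c^{-1}\sum_v\mu(v)|L(v)|$.

For a cut of type (b),
$$m_C|Y_C|\le\frac14|X_C|(m_C-m'_C)\le\frac14\int_{m'_C}^{m_C}\big|\{u\in C:2w(u)>t\}\big|\,dt.$$
For each $t$, the sets $C$ with $m'_C<t\le m_C$ are pairwise disjoint. These terms therefore sum to at most $\frac14\sum_u2w(u)=\Phi/2$.

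Thus $\Phi\le c^{-1}\sum_v\mu(v)|L(v)|+\Phi/2$, which proves the theorem. □

## 3 A Lower Bound on Every Label

By the minimax theorem, Theorem 3 gives a random tree whose expected depth at each $v$ is $O(|L(v)|)$. We now replace it with a single tree. The first lemma uses the rank argument behind the tangle matroid of Robertson and Seymour [10]. We include a full proof.

**Lemma 4.** Let $k\ge1$ be an integer, and let a connected graph have nonnegative vertex weights of total $k$. Call a set *heavy* if its weight exceeds $2k/3$. Suppose that the deletion of any set $X$ with $|X|\le20k$ leaves a heavy component $K(X)$. Let $R$ be a random set of at most $2k-1$ vertices, and let
$$W=\{v:\Pr[v\notin K(R)]>1/10\}.$$
Then $K(X)\cap W=\emptyset$ for some $X$ with $|X|\le20k$.

*Proof.* Heavy sets intersect. So $K(X)$ is unique, and it can only shrink as $X$ grows.

Call $I\subseteq W$ *independent* if $|I|\le20k$ and $K(X)$ meets $I$ whenever $|X|<|I|$. The empty set is independent. Let $I$ be a maximal independent set.

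For every outcome of $R$, we have $|I\setminus K(R)|\le2k-1$. Otherwise $R\cup(I\cap K(R))$ would have fewer than $|I|$ vertices, and its heavy component would avoid $I$. Taking expectations gives $|I|/10\le2k-1$, so $|I|<20k$.

Call $X$ *tight* if $|X|\le|I|$ and $K(X)$ avoids $I$. The set $I$ is tight. By maximality, each $v\in W\setminus I$ lies outside $K(X')$ for some tight $X'$. Choose a tight $X$ for which $K=K(X)$ has the fewest vertices. It suffices to show that $K\subseteq K'=K(X')$ for every tight $X'$.

Write $N(U)$ for the set of vertices outside $U$ that have a neighbour in $U$. The function $|N(U)|$ is submodular, so
$$|N(K\cap K')|+|N(K\cup K')|\le|N(K)|+|N(K')|\le2|I|.$$
The set $K\cup K'$ is connected and heavy, and it avoids $I$. Independence therefore gives $|N(K\cup K')|\ge|I|$. Hence $X''=N(K\cap K')$ has at most $|I|$ vertices.

The set $K\cap K'$ has weight more than $k/3$, so it meets $K(X'')$. It is a union of components left by deleting $X''$, so it contains $K(X'')$. Thus $X''$ is tight, and the choice of $X$ forces $K=K(X'')\subseteq K'$. □

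**Lemma 5.** For every random order of $V$, there is a fixed order in which every vertex $v$ has depth at most $200\,\mathbb E|A(v)|$.

*Proof.* For a connected set $C$ and $v\in C$, let $\ell_C(v)=\mathbb E|A_C(v)|$. Also let $\ell_\emptyset(v)=0$. We show by induction on $|C|$ that $G[C]$ has an order with depths at most $200\,\ell_C(v)$. Below, we work in $G[C]$ and its random elimination tree.

We proceed in stages $k=1,2,4,\dots$. At stage $k$, we have a set $V_k$ of active vertices and a random vertex $t_k$ with the following properties.

1. $V_k$ is a union of components left by the deletions of the earlier stages.
2. $t_k$ has depth exactly $k$ in the random tree.
3. $\Pr[v\in Q(t_k)]\ge9/10$ for every $v\in V_k$.

Initially, $V_1=C$ and $t_1$ is the root. At stage $k$, give each $u\in C$ the weight $z(u)=\Pr[u\in A_C(t_k)]$. The total weight is $k$. There are two cases.

*Case 1: some set $X_k$ with $|X_k|\le20k$ leaves no heavy component of $G[C]-X_k$.* Delete $Y_k=X_k\cap V_k$, put $V_{2k}=\emptyset$, and stop. This case occurs at the latest when $20k\ge|C|$.

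*Case 2: there is no such set.* Walk down the random tree from its root, always moving to the child whose subtree is heavy. Such a child exists at each visited vertex $u$ of depth less than $2k$, because $K(A_C(u))$ is a component of $Q(u)-u$. Let $t_{2k}$ be the vertex reached at depth $2k$. Then $Q(t_{2k})=K(R)$, where $R$ is the set of its $2k-1$ proper ancestors.

Lemma 4 gives a set $X_k$ with $|X_k|\le20k$ such that every $v\in K(X_k)$ satisfies $\Pr[v\in Q(t_{2k})]\ge9/10$. Delete $Y_k=X_k\cap V_k$ and put $V_{2k}=V_k\cap K(X_k)$. All three properties hold at the next stage.

Now list $Y_1,Y_2,Y_4,\dots$ first, and order each remaining component by induction. Consider a vertex $v\in V_k\setminus V_{2k}$. Let $D$ be its component in $G[V_k]-Y_k$, or let $D=\emptyset$ if $v\in Y_k$. The set $D$ lies in a component of $G[C]-X_k$ that is not heavy, unless it is empty. So $z(D)\le2k/3$, and later stages do not touch $D$.

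Whenever $v\in Q(t_k)$, we have $A_C(t_k)\subseteq A_C(v)$. By the third fact on elimination trees,
$$\ell_C(v)-\ell_D(v)\ge\mathbb E|A_C(v)\setminus D|\ge z(C\setminus D)-\frac k{10}\ge\frac k5.$$
In particular $D\ne C$, so the induction applies. The ancestors of $v$ in the new order lie in $Y_1\cup Y_2\cup\dots\cup Y_k$ or are its ancestors within $D$. Its depth is therefore at most
$$40k+200\,\ell_D(v)\le200\,\ell_C(v).\qquad\square$$

Let $\kappa=400/c$.

**Theorem 6.** For every connected graph and every separating labeling $L$, there is an elimination tree with $|A(v)|\le\kappa|L(v)|$ for all $v$. In particular, with minima over separating labelings,
$$\frac{\tau(G)}{\kappa}\le\min_L\sum_v|L(v)|\le\tau(G),\qquad \frac{\mathrm{td}(G)}{\kappa}\le\min_L\max_v|L(v)|\le\mathrm{td}(G).$$

*Proof.* Consider the finite zero-sum game in which one player chooses an order and the other chooses a vertex $v$. The first player pays $|A(v)|-(2/c)|L(v)|$. By Theorem 3, the value is at most $0$. Hence some random order has $\mathbb E|A(v)|\le(2/c)|L(v)|$ for every $v$, and Lemma 5 applies. The upper bounds hold because ancestor sets form a separating labeling. □

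## 4 Approximation

We first obtain the size of the optimum.

**Theorem 7.** Let the tests be faithful to a connected graph $G$. For any family of removal rules, of any order, every PCME solution has at least $\tau(G)/(4\kappa)$ edges. For the full region,
$$\frac{\tau(G)}{4\kappa}\le\mathrm{OPT}(G)\le\tau(G)-n.$$

*Proof.* Apply Theorem 6 to the labeling of Lemma 1. The solution given by an optimal elimination tree has $\tau(G)-n$ edges. □

Thus $\mathrm{OPT}(G)$ and $\tau(G)$ are equally hard to approximate, up to a constant factor. Algorithms for elimination trees also become algorithms for the unrestricted problems.

**Theorem 8.** Given a connected graph $G$, one can compute in polynomial time:

1. a PCME solution for the full region within a factor $O(\sqrt{\log n})$ of optimal;
2. a separating labeling whose total size is within $O(\sqrt{\log n})$ of optimal;
3. a separating labeling whose largest label is within $O(\log n)$ of optimal.

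*Proof.* Szyfelbein [12, Theorems 3 and 4] computes an elimination tree of total depth $O(\sqrt{\log n})\,\tau(G)$ in polynomial time. Anand [1, Theorem 1.3] computes one of height $O(\log n)\,\mathrm{td}(G)$. The claims follow from Lemma 1 and Theorems 6 and 7. □

The first ratio is below the logarithmic barrier of [6], which concerns arbitrary rules. Our last theorem shows that it cannot be lowered to a constant under a standard hypothesis.

We use the following consequence of the Small Set Expansion Hypothesis. It is due to Raghavendra, Steurer and Tulsiani [9], and we take its form from [3, Conjecture 2.19 and Remarks 2.20 and 2.21]. There is a constant $c_0\in(0,1]$ such that, for every sufficiently small $\varepsilon$ with $1/\varepsilon$ an integer, it is NP-hard to distinguish two cases for a regular graph $\Gamma$ with vertex set $U$ and $m$ edges.

- **Yes:** $U$ has a partition into $1/\varepsilon$ equal parts with at most $2\varepsilon m$ edges between parts.
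- **No:** at least $c_0\sqrt\varepsilon\,m$ edges leave every set of size between $|U|/10$ and $9|U|/10$.

**Theorem 9.** Under the Small Set Expansion Hypothesis, it is NP-hard to approximate $\mathrm{OPT}(G)$ within any constant factor. This holds whether the input is $G$ or the covariance matrix of a Gaussian distribution faithful to $G$.

*Proof.* We use the incidence construction of [3]. We may assume that $|U|\ge10$ and $\varepsilon m\ge1$. The graph $G$ has one node for each edge of $\Gamma$ and $m$ copies of each $u\in U$. Every copy of $u$ is adjacent to the nodes of the edges at $u$. One further vertex is adjacent to everything. So $n=m|U|+m+1$, and the covariance matrix from Section 1 is computable in polynomial time.

In the Yes case, list the universal vertex first, then the edges between parts, then the other edges, and finally the copies. Each part contains at most $\varepsilon m$ edges. Every depth is therefore at most $3\varepsilon m+2\le5\varepsilon m$, and $\mathrm{OPT}(G)\le5\varepsilon mn$.

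In the No case, let $X\subseteq V$ have size less than $c_0\sqrt\varepsilon\,m$. Deleting from $\Gamma$ the edges represented in $X$ leaves a component with more than $9|U|/10$ vertices. Otherwise some union of components would violate the No condition. Every $u$ keeps a copy, since $|X|<m$. So $G-X$ has a component with at least $0.9\,m|U|-m>n/2$ vertices.

In any elimination tree, deleting $\{v:|Q(v)|>n/2\}$ leaves no such component. This set therefore has at least $c_0\sqrt\varepsilon\,m$ vertices. Since $\sum_v|A(v)|=\sum_v|Q(v)|$, we get $\tau(G)\ge c_0\sqrt\varepsilon\,mn/2$. By Theorem 7, the ratio between the two cases is $\Omega(1/\sqrt\varepsilon)$, which is unbounded. □

## 5 Discussion

### The Size of the Constant

Our value $\kappa=4\cdot10^{21}$ is very large, and we have not tried to reduce it. The best constant in Theorem 6 is at least $2$. To see this, orient $K_n$, for odd $n$, as a regular tournament, and label each vertex with itself and its out-neighbours. This labeling is separating and its labels have size $(n+1)/2$, whereas $\mathrm{td}(K_n)=n$.

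### Bounded Order and Directed Models

The lower bound in Theorem 7 holds for any family of rules. In particular, it covers the first- and second-order regions considered in [6]. The matching upper bound and the approximation results for PCME concern the full region, and restricting the order may force more edges.

Our proofs use separation in an undirected graph. We make no claim for d-separation in general directed acyclic graphs, or for tests that make errors.

## 6 Conclusion

When the tests are faithful to a connected Markov network, no PCME solution beats the best nested dissection by more than a constant factor. The reason is that every separating labeling can be made hierarchical while each label grows by at most a constant factor. For the full region, this determines the optimum up to a constant and gives an $O(\sqrt{\log n})$-approximation, while the Small Set Expansion Hypothesis rules out a constant ratio.
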